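\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\Ot}{\tilde O}

\begin{document}
\title{Short Market Clearing Prices: Assignment in $\Ot(\sqrt n)$ Comparison Rounds and Subexponential Shadows of the Birkhoff Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the market clearing price problem, or assignment problem, for $n$ bidders and $n$ items with arbitrary real valuations. For every $R\le n$, we show that after $O(n\log^2 n/R)$ pairs of an optimal assignment are set aside, the rest of the market is cleared by prices that are each a combination of $O(R\log n)$ valuations with small rational coefficients. This has three consequences. First, an optimal assignment, and the least clearing price vector that obeys given difference constraints, can be determined in $O(\sqrt n\log^{5/2}n)$ rounds of polynomially many linear comparisons, when computation between rounds is not charged. Second, every planar projection of the Birkhoff polytope has $2^{O(\sqrt n\log^{5/2}n)}$ vertices. The best bound known to us was $2^{O(n)}$. The round bound for finding an optimum and the projection bound both extend to weighted matroid intersection. Third, for integer valuations with polynomially many bits, the problem has uniform Boolean circuits of depth $O(n^{1-\alpha})$ for a constant $\alpha>0$, and so it is solvable in sublinear work space. These circuits are not of polynomial size.
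\end{abstract}

\section{Introduction}
Garg \cite{garg} treats stable marriage, shortest paths and market clearing prices as instances of one task: find the least vector that satisfies a lattice-linear predicate. His parallel algorithm also accepts side constraints, such as a bound on the difference of two prices. Its number of rounds is governed by the height of the lattice, which for prices depends on the magnitude of the valuations. He asks whether the computation can be made faster.

Of the three problems, market clearing is the least understood in parallel. Shortest paths need $O(\log n)$ rounds of min-plus squaring. Stable marriage is complete for the class CC \cite{cfl} and has a parallel algorithm that is sublinear in the total length of the preference lists \cite{fmp}. The assignment problem is in RNC and in quasi-NC when the valuations are small integers \cite{mvv,fgt}. Scaling algorithms \cite{gpv} pay for every bit of the valuations, and $n$ bits are already enough to erase their advantage. The Hungarian method \cite{kuhn} does not depend on the magnitudes, but it performs $n$ augmentations one after another. For valuations written in binary, the problem is not known to be in NC or to be P-complete \cite{ghr}. Is a linear number of adaptive steps necessary?

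We show that it is not, in two models of parallel computation. Our starting point is a structural property of clearing prices. A clearing price may be forced to be a sum of $\Omega(n)$ valuations. We prove that such long sums can always be avoided by setting aside a few pairs of an optimal assignment. With $\Ot(n/R)$ pairs set aside, $\Ot(R)$ valuations per price suffice (Theorem~\ref{thm:prices}). Here $\Ot$ hides powers of $\log n$. The tradeoff is optimal up to these factors, and we draw three conclusions from it.

First, the constrained market clearing price problem with difference constraints takes $O(\sqrt n\log^{5/2}n)$ rounds, for arbitrary real valuations (Theorem~\ref{thm:rounds}). In a round, the algorithm learns the signs of polynomially many linear forms in the input. Other computation is free. In this model both the Hungarian method and the general point location method of Kane, Lovett and Moran \cite{klm} give $O(n\log n)$ rounds, and we know of no earlier sublinear bound.

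Second, when the valuations vary linearly with a parameter, $2^{O(\sqrt n\log^{5/2}n)}$ assignments suffice to contain an optimum for every value of the parameter. The same bound holds for the number of vertices of any planar projection, or \emph{shadow}, of the Birkhoff polytope (Theorem~\ref{thm:shadow}). For parametric shortest paths the answer is $n^{\Theta(\log n)}$ \cite{gusfield,carstensen}, and this lower bound carries over to assignments \cite{ms}. Hrube\v{s} and Yehudayoff \cite{hy} prove the upper bound $2^{O(n)}$ and ask for the true order of growth. They also show that a subexponential bound would follow from the $\tau$-conjecture for Newton polygons \cite{kptt}. Our bound is unconditional. Parametric bounds are also the source of Mulmuley's lower bounds for parallel algorithms without bit operations \cite{mulmuley}.

Third, we obtain a result in which all computation is charged. For integer valuations with polynomially many bits, the problem has uniform circuits of fan-in two and depth $O(n^{1-\alpha})$. It can therefore be solved in less work space than it takes to write down one assignment (Theorem~\ref{thm:space}).

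We do not obtain sublinear parallel time with polynomially many processors, and we do not decide whether the problem is in NC.

Several of our tools are borrowed. Lemma~\ref{lem:cut} is region growing \cite{lr}, with the charging to the smaller side that is familiar from decremental graph algorithms \cite{bpw}. Controlling matchings through short cycles is an idea of Fenner, Gurjar and Thierauf \cite{fgt}, who choose the weights, whereas ours are given. Lemma~\ref{lem:klm} is due to \cite{klm}. The linear program in Section~\ref{sec:space} adapts the inequalities of the stable matching polytope \cite{rothblum}.

Section~\ref{sec:potentials} proves the structural result for directed graphs, and Section~\ref{sec:prices} applies it to markets. Section~\ref{sec:rounds} gives the parallel algorithm. Section~\ref{sec:shadow} bounds the number of optimal assignments in a parametric family, and Section~\ref{sec:matroid} treats matroid intersection. Section~\ref{sec:space} gives the depth and space bound. Section~\ref{sec:conc} lists open questions.

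\section{Short Potentials}
\label{sec:potentials}
Throughout, $n\ge2$, logarithms are to base two, $R$ is an integer with $1\le R\le n$, and $N=5n^4$.

\begin{definition}[Short Form]
A linear form is \emph{$L$-short} if it has at most $L$ nonzero coefficients and these are integers of absolute value at most $n^{c_0}$.
\end{definition}
Here $c_0$ is a sufficiently large absolute constant. In every form that we construct, the absolute values of the coefficients add up to $O(n^9)$, so only the number of terms needs attention. There are at most $(3mn^{c_0})^L$ forms in $m$ variables that are $L$-short.

Let $H$ be a directed multigraph on $n$ vertices with real arc lengths $\ell$ and no negative cycle. Then $H$ has a \emph{potential}, that is, a vector $p$ with $p_w\le p_u+\ell(a)$ for every arc $a$ from $u$ to $w$. We show that after a few vertices are deleted, there is a potential whose entries are short forms in the arc lengths.

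The arc lengths may have many different orders of magnitude, and the deleted set must serve all of them at once. The first lemma provides such a set.

\begin{lemma}\label{lem:cut}
Let $\Gamma$ be an undirected multigraph on $n$ vertices with real edge labels $\rho$, and let $\Gamma_s$ consist of the edges with $\rho\le s$. There is a set $X$ of at most $n\log^2n/R$ vertices such that, for every $s$, any two vertices connected in $\Gamma_s-X$ are joined in $\Gamma_s$ by a path of at most $2R$ edges.
\end{lemma}
\begin{proof}
If $R<\log n$, take all the vertices. Otherwise start with $X=\emptyset$ and go through the labels $s$ in \emph{decreasing} order. For each $s$, repeat the following step as long as some component $K$ of $\Gamma_s-X$ has two vertices that are more than $2R$ edges apart in $\Gamma_s$.

The balls of radius $R$ in $K$ around these two vertices are disjoint, so one of them has at most $|K|/2$ vertices. Let $B_j$ be the ball of radius $j$ in $K$ around its center. For some $j<R$ we have $|B_{j+1}|\le n^{1/R}|B_j|$. Add the nonempty layer $B_{j+1}\setminus B_j$ to $X$ and charge its size equally to the vertices of $B_j$. Each is charged at most $n^{1/R}-1\le(\log n)/R$.

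After the step, $B_j$ is a component with at most $|K|/2$ vertices. Since $s$ decreases and $X$ grows, components never merge. Hence a vertex is charged at most $\log n$ times, which gives the bound on $|X|$. The required property holds for $s$ when we finish with $s$, and enlarging $X$ preserves it.
\end{proof}

Fix a potential $p^*$ of $H$. Label each arc $a$ from $u$ to $w$ by
\[\rho(a)=p^*_u+\ell(a)-p^*_w\ge0 .\]
Let $X$ be given by Lemma~\ref{lem:cut} for the underlying undirected multigraph. Fix a strongly connected component $C$ of $H-X$, and let $\dist$ denote shortest path length in $C$. The round-trip distance
\[d(u,w)=\dist(u,w)+\dist(w,u)\]
is a pseudometric on $C$.

We will approximate the following potential of $C$:
\[q_u=\frac1{|C|}\sum_{r\in C}\dist(r,u).\]
Each function $\dist(r,\cdot)$ is a potential. For an arc $a$ of $C$ from $u$ to $w$, the one with $r=w$ has slack $\dist(w,u)+\ell(a)\ge d(u,w)$. Therefore
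\begin{equation}\label{eq:slack}
q_u+\ell(a)-q_w\ \ge\ d(u,w)/n .
\end{equation}
Thus $q$ tolerates errors, provided that nearby vertices have nearly the same error. The next lemma approximates a single difference of $q$ to the accuracy required.

\begin{lemma}\label{lem:pair}
For all distinct $u,w\in C$ there is a $7R$-short form $F_{uw}$ in the arc lengths with
\[\bigl|F_{uw}(\ell)/N-(q_w-q_u)\bigr|\le 5n\,d(u,w)/N .\]
\end{lemma}
\begin{proof}
Let $s=d(u,w)$. Let $Z$ be the closed walk formed by shortest paths in $C$ from $u$ to $w$ and back. It has at most $2n$ arcs, and their labels add up to $s$. So $Z$ lies in $\Gamma_s-X$.

By Lemma~\ref{lem:cut}, for each vertex $z$ of $Z$ there is a path $W_z$ in $\Gamma_s$ from $u$ to $z$ with at most $2R$ edges. This path may use vertices of $X$ and may traverse arcs backward. Let $\ell(W_z)$ be its signed length, in which backward arcs count negatively. Then
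\begin{equation}\label{eq:walk}
|\ell(W_z)-(p^*_z-p^*_u)|\le 2Rs .
\end{equation}
Both $q_w-q_u$ and $p^*_w-p^*_u$ lie between $-\dist(w,u)$ and $\dist(u,w)$, so they differ by at most $s$. Hence the number
\[e=q_w-q_u-\ell(W_w)\]
satisfies $|e|\le(2R+1)s$. If $s=0$, take $F_{uw}=N\ell(W_w)$.

Suppose $s>0$. We need a short form whose value is comparable to $s$. For an arc $a$ of $Z$ from $y$ to $z$, put
\[\sigma_a=\ell(W_y)+\ell(a)-\ell(W_z).\]
By (\ref{eq:walk}), $|\sigma_a|\le(4R+1)s$. Summed along $Z$, the numbers $\sigma_a$ telescope to $s$. So one of them, say $\sigma$, satisfies
\[s/(2n)\le\sigma\le5ns .\]
Let $j=\lfloor Ne/\sigma\rfloor$, so that $|j|\le6n^2N+1$. Take $F_{uw}=N\ell(W_w)+j\sigma$, regarded as a form in the arc lengths. It has at most $6R+1$ terms, and its error is at most $\sigma/N$.
\end{proof}

We add these differences along a shallow tree.

\begin{lemma}\label{lem:tree}
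There is a rooted tree on $C$ of depth at most $\log n$ such that every edge $xy$ on the tree path between $u$ and $w$ satisfies $d(x,y)\le n\,d(u,w)$.
\end{lemma}
\begin{proof}
Begin with singleton trees and scan all pairs in increasing order of $d$. When a pair joins two trees, make the root of the smaller a child of the root of the larger. The depth of a vertex increases only when its tree at least doubles, so it stays at most $\log n$.

Once all pairs at distance at most $s$ have been scanned, any two vertices of one tree are at distance at most $ns$. For $s=d(u,w)$, the vertices $u$ and $w$ are in one tree at that time, and this tree contains their final path.
\end{proof}

\begin{theorem}\label{thm:potential}
Let $H$ have $n$ vertices and no negative cycle. There are a set $X$ of at most $n\log^2n/R$ vertices and $(7R\log n)$-short forms $F_u$ in the arc lengths, one for each $u\notin X$, such that
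\[F_w(\ell)\le F_u(\ell)+N\ell(a)\]
for every arc $a$ from $u$ to $w$ that lies on a cycle of $H-X$.
\end{theorem}
\begin{proof}
Treat each strongly connected component $C$ of $H-X$ separately. In the tree of Lemma~\ref{lem:tree}, give the root the zero form. If $y$ is a child of $x$, set $F_y=F_x+F_{xy}$. The depth bound gives the number of terms.

Let $f_u=F_u(\ell)/N-q_u$. The tree path between $u$ and $w$ has at most $n$ edges. By Lemmas~\ref{lem:pair} and~\ref{lem:tree}, each of them changes $f$ by at most $5n^2d(u,w)/N$. Hence
\[|f_u-f_w|\le5n^3d(u,w)/N=d(u,w)/n .\]
Together with (\ref{eq:slack}), this gives the inequality.
\end{proof}

\section{Short Market Clearing Prices}
\label{sec:prices}
There are $n$ bidders and $n$ items, and bidder $b$ has a real valuation $v_{b,i}$ for item $i$. At a price vector $G$, bidder $b$ \emph{demands} the items $i$ that maximize the payoff $v_{b,i}-G[i]$. The vector $G$ is \emph{clearing} if some assignment gives every bidder a demanded item. An assignment is \emph{optimal} if it maximizes the total valuation.

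We use a standard consequence of linear programming duality \cite{ss}. An assignment that gives every bidder a demanded item is optimal. Conversely, at a clearing price vector every optimal assignment does so.

Given an assignment $M$, number the bidders so that bidder $i$ receives item $i$. The \emph{exchange graph} of $M$ has the items as vertices. For $j\ne i$, it has an arc from $j$ to $i$ of length
\[\ell(j,i)=v_{i,i}-v_{i,j}.\]
Its potentials are exactly the price vectors at which every bidder demands her own item. The length of a cycle is the loss caused by exchanging items along it. So $M$ is optimal iff there is no negative cycle.

Let $L=\lceil30R\log n\rceil$. Call two valuation matrices \emph{similar} if every $L$-short form has the same sign on both.

\begin{theorem}\label{thm:prices}
Let $M$ be optimal for $v$. There is a set $X\subseteq M$ of at most $n\log^2n/R$ pairs with the following properties.\\
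(a) The market without the bidders and items of $X$ has clearing prices $G[i]=F_i(v)/N$, where each $F_i$ is $(14R\log n)$-short.\\
(b) For every $v'$ similar to $v$, the assignment $M$ is optimal for $v'$ among the assignments that contain $X$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:potential} to the exchange graph, identifying each item with its pair in $M$. Every arc outside $X$ lies on a cycle of length two, and every arc length involves two valuations. This gives (a).

For (b), each form $F_j+N\ell(j,i)-F_i$ is $L$-short and nonnegative at $v$. It is therefore nonnegative at $v'$. Adding these forms around a cycle shows that, under $v'$, the exchange graph has no negative cycle outside $X$.
\end{proof}

As an example, let $v_{i,i}=0$, $v_{i,i+1}=a_i$ and $v_{i+1,i}=-a_i$, and let all other valuations equal $-\Lambda$ for a large $\Lambda$. Take $\Lambda,a_1,\dots,a_{n-1}$ linearly independent over the rationals, and let $M$ give item $i$ to bidder $i$. Whenever the pairs $i$ and $i+1$ both remain, clearing forces $G[i+1]-G[i]=a_i$. After $x$ pairs are removed, some run of at least $(n-x)/(x+1)$ consecutive pairs remains. A price at one end of that run must involve at least half of the $a_i$ inside it. So part (a) is optimal up to logarithmic factors.

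Part (b) says that a few forced pairs, together with the signs of the short forms, determine an optimum. We use it in the following form.

\begin{lemma}\label{lem:list}
For every similarity class $\Sigma$ there is a list $\mathcal L_\Sigma$ of $2^{O(n\log^3n/R)}$ assignments that contains an optimal assignment for each $v\in\Sigma$.
\end{lemma}
\begin{proof}
Consider each set $X$ of at most $n\log^2n/R$ pairs. If some assignment is optimal among those containing $X$, simultaneously for all matrices in $\Sigma$, put one such assignment $M_X$ on the list. The bound on the length follows by counting the sets $X$.

Now let $M$ be optimal for $v\in\Sigma$, and take $X$ from Theorem~\ref{thm:prices}. By part (b), $M_X$ exists. Since $M$ contains $X$, the assignment $M_X$ is worth at least as much as $M$ under $v$.
\end{proof}

\section{Constrained Market Clearing Price}
\label{sec:rounds}
We allow the bounds $0\le G[i]\le T[i]$ and, for each ordered pair of items, a constraint $G[i]\ge G[j]+c_{ij}$. These include the price constraints given as examples in \cite{garg}. They are lattice-linear, so there is a least constrained clearing price vector whenever there is one at all.

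\begin{definition}[Comparison Round]
In a \emph{comparison round}, an algorithm chooses $n^{O(1)}$ linear forms in the input numbers, with integer coefficients of absolute value $n^{O(1)}$, and learns their signs. The choice may depend in any way on earlier answers. Prices are output as linear forms in the input.
\end{definition}

We use the fact that $Q$ affine functions on $\RR^d$ have at most $(2Q+1)^d$ sign patterns. The next lemma is from \cite{klm}. We repeat its proof because we need to count rounds rather than queries.

\begin{lemma}[\cite{klm}]\label{lem:klm}
Let $\mathcal H$ be a set of linear forms in $m$ variables with integer coefficients of absolute value at most $W$. The signs of all these forms at an unknown point $v$ can be determined in $O(\log(2|\mathcal H|))$ rounds. Each round asks for the signs of $(m\log 2W)^{O(1)}$ forms of the type $h$ or $h\pm h'$, with $h,h'\in\mathcal H$.
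\end{lemma}
\begin{proof}
To \emph{examine} a collection of forms is to ask for the signs of its members and of their pairwise sums and differences. Choose $t=O(m\log(2mW))$ with $2^{t-1}>(4tW+1)^m$. We claim that among any $t$ forms, the sign of one is implied by examining the others.

Negate and reorder the forms so that $0\le h_1(v)\le\dots\le h_t(v)$, and put $g_i=h_{i+1}-h_i$. Two subsets of the $g_i$ have the same sum as coefficient vectors, by the pigeonhole principle. So for some $j$ we have $g_j=\sum_{i<j}\gamma_ig_i$ with $\gamma_i\in\{-1,0,1\}$. Then
\[h_{j+1}=h_1+\sum_{i<j}(1+\gamma_i)g_i .\]
This is a nonnegative combination of forms that are nonnegative at $v$, and their signs are known once $h_1,\dots,h_j$ are examined. The claim follows.

Consequently, among any $4t$ forms, fewer than $t$ are not implied by examining the rest. Draw $4t-1$ forms independently and uniformly from those whose signs are still undetermined. By symmetry, examining them determines one more random form with probability at least $3/4$. So with probability at least $1/2$ it determines half of the undetermined forms.

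This event depends on $v$ only through the signs of all forms $h$ and $h\pm h'$. There are $2^{O(m^2\log2W)}$ such patterns. By the union bound, some choice of $O(m^2\log2W)$ samples contains a successful one for every $v$. Examine all these samples in one round, and repeat.
\end{proof}

\begin{figure}[htb]
{\small
\fbox{\begin{minipage}{0.94\columnwidth}
{\bf Algorithm ShortPrices}, with $R=\lceil\sqrt{n\log n}\,\rceil$:
\begin{enumerate}
\item Use Lemma~\ref{lem:klm} on all $L$-short forms to find the similarity class $\Sigma$ of $v$.
\item Use Lemma~\ref{lem:klm} to compare the total valuations of all pairs of assignments in $\mathcal L_\Sigma$. Let $M$ be a best one.
\item Add the constraints to the exchange graph of $M$. Return its least potential, or null if it has a negative cycle.
\end{enumerate}
\end{minipage}}}
\caption{Finding an optimal assignment and the least constrained clearing price vector.\label{fig:alg}}
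\end{figure}

\begin{theorem}\label{thm:rounds}
For arbitrary real valuations, the deterministic algorithm in Fig.~\ref{fig:alg} uses $O(\sqrt n\log^{5/2}n)$ comparison rounds. It finds an optimal assignment, and it finds the least constrained clearing price vector or reports that none exists.
\end{theorem}
\begin{proof}
Step 1 takes $O(L\log n)=O(R\log^2n)$ rounds. By Lemma~\ref{lem:list}, Step 2 takes $O(n\log^3n/R)$ rounds and returns an optimal assignment. Both bounds are $O(\sqrt n\log^{5/2}n)$.

The clearing price vectors are the potentials of the exchange graph of $M$. Add a vertex $0$ whose price is zero. Every bound and every constraint is then one more arc. The system is feasible iff this graph has no negative cycle, and in that case its least solution is $G[i]=-\dist(i,0)$. Min-plus squaring computes the distances and detects a negative cycle in $O(\log n)$ comparison rounds.
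\end{proof}

{\bf Remark.} The theorem does not extend to flows with large capacities. If the input moves along a line, an algorithm with $t$ comparison rounds has only $n^{O(t)}$ different outputs. Parametric minimum cost flow on $n$ vertices can have $2^{\Omega(n)}$ breakpoints \cite{carstensen2}, so it needs $\Omega(n/\log n)$ rounds.

\section{Counting the Optimal Assignments}
\label{sec:shadow}
We now consider all the optimal assignments of a family of markets. The Birkhoff polytope is the convex hull of the $n\times n$ permutation matrices.

\begin{theorem}\label{thm:shadow}
Let $1\le d\le n$, and let $v(\lambda)$ be a valuation matrix that depends affinely on $\lambda\in\RR^d$, with arbitrary real coefficients. There is a set of
\[2^{O(\sqrt{dn}\,\log^{5/2}n)}\]
assignments that contains an optimum for every $\lambda$. The same bound holds for the number of vertices of any linear image of the Birkhoff polytope in $\RR^d$.
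\end{theorem}
\begin{proof}
Each $L$-short form is an affine function of $\lambda$, and there are $2^{O(R\log^2n)}$ such forms. So the family meets $2^{O(dR\log^2n)}$ similarity classes. Take the union of their lists from Lemma~\ref{lem:list}. Its size is
\[2^{O(dR\log^2n\,+\,n\log^3n/R)},\]
and $R=\lceil\sqrt{(n\log n)/d}\,\rceil$ gives the bound.

Let $\pi$ be a linear map to $\RR^d$. Define $v(\lambda)$ so that the total valuation of $M$ is $\langle\lambda,\pi(M)\rangle$. Each vertex of the image is the unique maximizer of some $\lambda$. Every optimal assignment for that $\lambda$ is mapped to this vertex, so each vertex is the image of a member of our set.
\end{proof}

\begin{corollary}
Let $A$ and $A'$ be $n\times n$ matrices of nonnegative integers with $\beta$ bits. In time $2^{O(\sqrt n\log^{5/2}n)}\beta^{O(1)}$ one can list all vertices of the convex hull of the points $(A(M),A'(M))$, where $A(M)$ is the total weight of $M$ under $A$. In the same time one can find an assignment that minimizes the product $A(M)A'(M)$.
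\end{corollary}
\begin{proof}
The method of Eisner and Severance \cite{es} lists the vertices of this polygon with $O(1)$ assignment computations per vertex. The product is quasiconcave on the nonnegative quadrant, so its minimum is attained at a vertex.
\end{proof}

\section{Weighted Matroid Intersection}
\label{sec:matroid}
Theorem~\ref{thm:potential} uses nothing about markets, so the same argument applies to other problems with an exchange graph.

\begin{theorem}\label{thm:matroid}
Fix two matroids of rank $n\ge2$ on $m$ elements that have a common base. For arbitrary real weights, a common base of maximum weight can be determined in $O(\sqrt n\log^{3/2}n\log m)$ rounds of $m^{O(1)}$ linear comparisons. For $1\le d\le n$, every linear image of the common base polytope in $\RR^d$ has $2^{O(\sqrt{dn}\log^{3/2}n\log m)}$ vertices.
\end{theorem}
\begin{proof}
Let $B$ be a common base and $w$ the weights. Form a multigraph on $B$ as follows. Suppose $y\notin B$, the set $B-x+y$ is a base of the first matroid, and $B-x'+y$ is a base of the second. Then add an arc from $x$ to $x'$ of length $w(x)-w(y)$. Loops are allowed. This is the usual exchange graph with the elements outside $B$ bypassed. The base $B$ has maximum weight iff the graph has no negative cycle \cite[Ch.~41]{schrijver}.

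Deleting $X\subseteq B$ from this graph gives the graph of $B\setminus X$ in the two matroids contracted by $X$. So $B$ is best among the common bases containing $X$ iff there is no negative cycle outside $X$. Every arc length involves two weights, and the proof of Theorem~\ref{thm:prices}(b) applies to the arcs that lie on cycles.

There are now $2^{O(R\log n\log m)}$ short forms and $2^{O(n\log^2n\log m/R)}$ sets $X$. With these counts, Lemma~\ref{lem:list}, Steps 1 and 2 of the algorithm, and the proof of Theorem~\ref{thm:shadow} give the two bounds.
\end{proof}

\section{Sublinear Depth and Space}
\label{sec:space}
Algorithm ShortPrices does not pay for choosing its queries. We now give an algorithm that pays for everything. It tries all hints of sublinear length, decodes an assignment from each, and checks that assignment for optimality.

Let $k$ be an integer with $2\le k\le n^{1/3}$, and put $K=k^3$. Take an optimal assignment and apply Theorem~\ref{thm:prices} with $R=k$. The pairs in $X$ go into the hint, at a cost of $\Ot(n/k)$ bits. In the next two lemmas, ``the market'' means what remains after these pairs are removed. We may assume that it is nonempty. In the analysis, bidder $i$ is the one who receives item $i$.

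\begin{lemma}\label{lem:hint}
The market has a clearing price vector $G$, reserve prices $r\le G$, and a rooted forest on the items, with the following properties.\\
(a) Every tree has at most $K$ items, and $r[j]=G[j]$ at every root $j$.\\
(b) If $i$ is the parent of $j$, then bidder $i$ demands both $i$ and $j$ at $G$.\\
(c) Every $NG[j]$ is the value of an $\Ot(k^2)$-short form.\\
(d) The vector $r$ can be computed from $v$ and a hint of $\Ot(n/k)$ bits, in depth polylogarithmic in the input size.
\end{lemma}
\begin{proof}
Let $p$ be the prices from Theorem~\ref{thm:prices}(a). In the exchange graph of the market, fix a shortest path for each ordered pair of items. By random sampling, there is a nonempty set $P$ of $O((n/k^2)\log n)$ items that meets the first $k^2$ vertices of each such path having at least $k^2$ vertices. Define
\[G[j]=\max_{i\in P}\bigl(p_i-\dist(j,i)\bigr).\]
This is the least clearing price vector that is at least $p$ on $P$. It equals $p$ on $P$.

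Suppose $i$ attains the maximum for $j$. Let $i'$ be the first vertex of $P$ on the fixed path from $j$ to $i$. Since $p_{i'}\ge p_i-\dist(i',i)$, the item $i'$ also attains the maximum. It is reached after fewer than $k^2$ arcs, which proves (c).

Call an arc from $j$ to $i$ \emph{tight} if $G[i]=G[j]+\ell(j,i)$. This means that bidder $i$ demands $j$. Every item has a path of tight arcs to $P$, so the tight arcs contain a spanning forest rooted at $P$. Go through this forest from the leaves upward. Whenever the current subtree of $i$ has more than $K$ items, put $i$ in a set $Q$ and make its children roots. Each such step detaches at least $K$ items for good, so $|Q|\le n/K$. The resulting trees have at most $K$ items and satisfy (b).

With $\ell(i,i)=0$, set
\[r[j]=\max_{i\in P\cup Q}\bigl(G[i]-\ell(j,i)\bigr).\]
Then $r\le G$, with equality on $P$ and on the former children of $Q$. This proves (a).

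For each $i\in P\cup Q$, the hint names the item, its bidder, and a form for $NG[i]$. This takes $\Ot(k)$ bits for an item of $P$ and $\Ot(k^2)$ bits for an item of $Q$, which proves (d).
\end{proof}

We recover most of $G$ from $r$ by a linear program. Let $\mathcal Z$ be the collection of the numbers $F(v)/N$, where $F$ ranges over the forms allowed in Lemma~\ref{lem:hint}(c). It has $2^{\Ot(k^2)}$ members, and repeated values do no harm. Put $g=1/(2K)$.

The program has a variable $\mu(b,i,z)\ge0$ for every bidder $b$, item $i$, and $z\in\mathcal Z$ with $z\ge r[i]$. This is the mass of item $i$ sold to $b$ at price $z$, and it gives her the payoff $v_{b,i}-z$. There is also a variable $\nu_i\ge0$ for the unsold mass of item $i$, which is counted at price $r[i]$.

Write $I_i(>z)$ for the mass of item $i$ at prices above $z$. Write $U_b(>u)$ for the mass bought by $b$ at payoffs above $u$. The notations with $\ge$ and $<$ are analogous. The program requires that every bidder has total mass $1$, that every item has total mass $1+g$, and that for all $b$, $i$ and $z\in\mathcal Z$,
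\begin{align}
I_i(>z)/(1+g)+U_b(\ge v_{b,i}-z)&\ge1,\label{eq:s1}\\
I_i(\ge z)/(1+g)+U_b(>v_{b,i}-z)&\ge1.\label{eq:s2}
\end{align}
An \emph{$\varepsilon$-solution} satisfies (\ref{eq:s1}) and (\ref{eq:s2}), and has each total mass between its target and $1+\varepsilon$ times its target.

\begin{lemma}\label{lem:decode}
The program is feasible. In any $\varepsilon$-solution, for all but $12K\varepsilon n$ items $i$, the price $G[i]$ is the only price at which item $i$ has mass greater than $1/2$.
\end{lemma}
\begin{proof}
Let $t_j$ be the size of the subtree of $j$ in the forest. Let bidder $i$ buy mass $gt_j$ of each child $j$ of $i$, and mass $1-g(t_i-1)$ of item $i$, all at the prices $G$. At each root $j$, put $\nu_j=gt_j$. Every total mass then meets its target. Each item has all its mass at price $G[i]$. Each bidder $b$ has all her mass at her best payoff under $G$, which we call $u_b$. Since $u_b\ge v_{b,i}-G[i]$ for all $i$, one of the two terms in (\ref{eq:s1}) equals $1$, and likewise in (\ref{eq:s2}). So the program is feasible.

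Now take an $\varepsilon$-solution and define
\begin{align*}
a_i^+&=I_i(>G[i]), & a_i^-&=I_i(<G[i]),\\
y_b^+&=U_b(>u_b), & y_b^-&=U_b(<u_b).
\end{align*}
If $b$ demands $i$ at $G$, then (\ref{eq:s1}) and (\ref{eq:s2}) with $z=G[i]$ give
\begin{equation}\label{eq:tight}
y_b^-\le\frac{a_i^+}{1+g}+\varepsilon,\qquad y_b^+\ge\frac{a_i^-}{1+g}-\varepsilon .
\end{equation}

All mass priced above $G$ is sold, and it gives its buyer less than $u_b$. Applying (\ref{eq:tight}) to the pairs of the optimal assignment, we get
\[\sum_ia_i^+\le\sum_by_b^-\le\frac1{1+g}\sum_ia_i^++\varepsilon n .\]
Hence $\sum_ia_i^+\le(2K+1)\varepsilon n$.

For the other side, note that $a_j^-=0$ at every root $j$. Let $S$ be a set of items containing no root. The items of $S$ are demanded by their own $|S|$ bidders. In each tree that meets $S$, one more bidder demands an item of $S$, namely the bidder of the parent of a shallowest such item. So at least $(1+1/K)|S|=(1+2g)|S|$ bidders demand an item of $S$. Apply this to $S=\{i:a_i^->\theta\}$ and integrate over $\theta>0$:
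\[\sum_b\max\{a_i^-: b\text{ demands }i\}\ \ge\ (1+2g)\sum_ia_i^- .\]
A sale that gives $b$ more than $u_b$ is priced below $G$. With (\ref{eq:tight}), this yields
\[\sum_ia_i^-\ge\sum_by_b^+\ge\frac{1+2g}{1+g}\sum_ia_i^--\varepsilon n .\]
Hence $\sum_ia_i^-\le(2K+1)\varepsilon n$.

Altogether $\sum_i(a_i^++a_i^-)\le6K\varepsilon n$. So all but $12K\varepsilon n$ items have mass less than $1/2$ away from $G[i]$. Since every item has total mass at least $1$, the lemma follows.
\end{proof}

We use two published parallel algorithms. Young \cite{young} considers systems $Ax\le a$, $Cx\ge c$, $x\ge0$ with nonnegative data and size $S$. When such a system is feasible, his deterministic algorithm finds $x\ge0$ with $Ax\le(1+\varepsilon)a$ and $Cx\ge c$, in parallel time $(\varepsilon^{-1}\log S)^{O(1)}$ on $(S/\varepsilon)^{O(1)}$ processors. Fenner, Gurjar and Thierauf \cite{fgt} find a perfect matching in a bipartite graph by uniform circuits of quasipolynomial size and polylogarithmic depth.

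\begin{theorem}\label{thm:space}
There is a constant $\alpha>0$ with the following property. When all input numbers are integers with $\beta$ bits, an optimal assignment and the least constrained clearing price vector, if one exists, can be computed by uniform Boolean circuits of fan-in two and depth $O(n^{1-\alpha}+\log^{O(1)}\beta)$. They can also be computed deterministically in that much work space.
\end{theorem}
\begin{proof}
Put $\varepsilon=K^{-2}$. Given a hint, the decoder reads $X$, computes $r$, and writes down the linear program. The program has only packing and covering constraints and has size $2^{\Ot(k^2)}$. So Young's algorithm finds an $\varepsilon$-solution in depth $(k\log n)^{O(1)}$. For each item, the decoder selects a price with mass greater than $1/2$, if there is one.

By Lemma~\ref{lem:decode}, with the correct hint this recovers $G[i]$ for all but $12n/K$ items. A last part of the hint lists these items and their forms. It takes $\Ot(k^2n/K)=\Ot(n/k)$ bits. The decoder now knows $G$. It finds a perfect matching of demanded pairs and adds $X$. The matching is optimal in the remaining market, so the result is an optimal assignment.

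Run the decoder in parallel on all strings of the hint length, stopping each run at the depth bound. Test whether each output is an assignment whose exchange graph has no negative cycle, and select the first output that passes. Then perform Step 3 of Fig.~\ref{fig:alg}. The tests and the last step use min-plus squaring. The selection has depth proportional to the hint length. The total depth is
\[\Ot(n/k)+(k\log n)^{O(1)}+\log^{O(1)}(n\beta).\]
Take $k=\lceil n^{2\alpha}\rceil$, with $\alpha$ small enough that the middle term is $O(\sqrt n)$ and $k\le n^{1/3}$ for large $n$. This gives the depth bound.

A gate is named by a hint and a position in the decoder, so the connections of the circuit can be computed in space within the same bound. Depth-first evaluation \cite{borodin} then gives the space bound.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}
Every assignment market can be cleared by short prices once a few pairs are set aside. This gives a bound of $\Ot(\sqrt n)$ comparison rounds for arbitrary real valuations and a subexponential bound on the shadows of the Birkhoff polytope. It also gives sublinear circuit depth and work space for valuations with polynomially many bits.

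Several questions remain. Can sublinear parallel time be reached with polynomially many processors? Our circuits are large because they enumerate both the hints and the short forms. Do polylogarithmically many comparison rounds suffice? That would give a quasipolynomial bound on shadows, and it cannot come from a better tradeoff in Theorem~\ref{thm:prices}(a). Finally, do the same bounds hold for weighted matching in general graphs, where the dual solution also involves odd sets?

\end{document}
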